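# Projection-type methods for variational inequalities without uniform continuity: two counterexamples and a strongly convergent algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether continuity of a monotone operator is enough for the convergence of projection-type methods with the Armijo step-size rule. In every infinite dimensional Hilbert space the answer is negative, for all admissible parameters. The extragradient, subgradient extragradient, Tseng, and projection and contraction methods can have a circle of weak cluster points, none of which is a solution. Their Mann-type versions, and their viscosity versions with a contraction $f(x)=\rho x$, can stay away from the solution even for the gradient of a strongly convex function. In both cases the operator is $C^\infty$ and grows at most linearly. We then give a viscosity method, with exactly one projection per iteration, which converges strongly for every solvable problem whose operator is monotone and hemicontinuous on the whole space. The restricted gap of its averaged iterates is $O(1/n)$ if the operator is Lipschitz continuous near the limit, and it is always $O(1/\sqrt n)$ up to a prescribed, arbitrarily slowly growing factor.

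**Keywords** Variational inequality · Armijo rule · Projection and contraction method · Viscosity method · Uniform continuity · Counterexample

**Mathematics Subject Classification** 47H05 · 47J20 · 65K15 · 90C25

## 1 Introduction

Let $C$ be a nonempty, closed and convex subset of a real Hilbert space $H$, and let $A:H\to H$ be monotone. We consider the variational inequality (VI) of finding $x^*\in C$ such that

$$\langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C, \tag{1}$$

and write $VI(C,A)$ for its solution set.

The existence theory for (1) needs only continuity along lines [5], whereas convergence theorems usually assume much more. When no Lipschitz constant is known, the standard tool is the *Armijo rule*, which goes back to Khobotov [11]. Given $\lambda>0$ and $l,\mu\in(0,1)$, one computes

$$y_n=P_C(x_n-\tau_nAx_n), \tag{2}$$

where $\tau_n$ is the largest number in the grid $\{\lambda,\lambda l,\lambda l^2,\dots\}$ for which

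$$\tau_n\|Ax_n-Ay_n\|\le\mu\|x_n-y_n\|. \tag{3}$$

A correction $z_n$ follows. The *extragradient method* [12] takes $z_n=P_C(x_n-\tau_nAy_n)$, and the *subgradient extragradient method* [8] replaces $C$ in this formula by a half-space. *Tseng's method* [25] and the *projection and contraction method* [10,22] take, respectively,

$$z_n=x_n-d_n\quad\text{and}\quad z_n=x_n-\gamma\eta_nd_n,\qquad d_n:=x_n-y_n-\tau_n(Ax_n-Ay_n). \tag{4}$$

Here $\gamma\in(0,2)$, and $\eta_n$ is $\langle x_n-y_n,d_n\rangle/\|d_n\|^2$ or, as in [9], $(1-\mu)\|x_n-y_n\|^2/\|d_n\|^2$.

For Lipschitz continuous $A$, the choice $x_{n+1}=z_n$ gives weak convergence. Gibali, Thong and Tuan [9] obtained strong convergence by following the projection and contraction step with a *Mann-type* or a *viscosity* step,

$$x_{n+1}=(1-\alpha_n-\beta_n)x_n+\beta_nz_n\qquad\text{or}\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)z_n. \tag{5}$$

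Here $f$ is a contraction, $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\beta_n\in(0,1-\alpha_n)$ is bounded away from zero. Related viscosity methods appear in [18,23].

The rule (3) is well defined for every continuous operator, so it is natural to ask whether continuity is all that these methods need. Tseng [25] assumed a local form of uniform continuity. Later non-Lipschitz results, such as [7,24], assume uniform continuity at least on bounded sets. In finite dimensions this is automatic, and compactness also underlies the recent analysis of locally Lipschitz operators in [19]; see [15] for a method without line search. To our knowledge it has not been decided whether continuity suffices in infinite dimensions.

We answer this question and show how to overcome the obstruction.

- The four classical methods with the rule (3) can fail to converge weakly for a $C^\infty$ monotone operator of linear growth (Theorem 3.1).
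- The schemes (5), with $f(x)=\rho x$, can fail for a $C^\infty$ strongly monotone gradient of linear growth (Theorem 3.2). On this problem the classical methods converge strongly, so the step added to secure strong convergence is what destroys it.
- If a tolerance is added to (3) and $\alpha_n$ is computed from the accepted step-sizes, then strong convergence holds for every solvable problem with a hemicontinuous monotone $A:H\to H$. The operator may be unbounded on bounded sets. The order of convergence adapts to the smoothness of $A$ near the limit alone (Theorems 3.3 and 3.4).

The last result builds on several known ideas. Strongly convergent methods for discontinuous operators go back to the iterative regularization of Bakushinskii and Polyak [1] and Bruck [6]; see also [2]. Iterative regularization uses prescribed vanishing steps, which do not adapt to smoothness. The tolerance in the step-size test is due to Nesterov [14], and it was used in [21] to obtain gap estimates for VIs with globally Hölder continuous operators. Our weights $\alpha_n$ discretize a Tikhonov coefficient $1/t$; see [4] for such flows. What is new is that one method gives both strong convergence and adaptive rates, with no global modulus of continuity or bound.

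Section 2 collects the tools. The counterexamples and the algorithm are in Sect. 3. Section 4 gives examples and Sect. 5 concludes.

## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. For all $x,y\in H$ and $s\in C$,

$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle,\qquad \langle x-P_Cx,P_Cx-s\rangle\ge0. \tag{6}$$

**Definition 2.1** An operator $A:H\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$. It is *hemicontinuous* if $t\mapsto\langle A(x+ty),z\rangle$ is continuous for all $x,y,z$. It is *$\nu$-Hölder continuous* on a set, $\nu\in[0,1]$, if $\|Ax-Ay\|\le L\|x-y\|^\nu$ there for some $L>0$. For $\nu=0$ this means that $A$ is bounded on the set.

**Lemma 2.1** (Minty's lemma, see [5]) *Let $A$ be monotone and hemicontinuous. A point $q\in C$ solves (1) if and only if $\langle As,q-s\rangle\le0$ for all $s\in C$. In particular, $VI(C,A)$ is closed and convex.*

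**Lemma 2.2** [17] *A monotone operator $A:H\to H$ is bounded on some neighborhood of each point.*

Weakly null sequences are a classical source of convex functions that behave well locally and badly on bounded sets [3]. The next lemma uses this idea to smooth a maximum of affine functions without changing what an algorithm sees.

**Lemma 2.3** *Let $\ell_0=0$, $g_0=0$, and $\ell_j(x)=\langle g_j,x\rangle-b_j$ for $j\ge1$, where $g_j\rightharpoonup0$ and $b_j\ge b>0$. Call $\ell_j$ active at $x$ if $\ell_j(x)=\max_i\ell_i(x)$, and put*

$$\Gamma(x):=\operatorname{conv}\{g_j:\ell_j\text{ is active at }x\}.$$

*Let $\{q_m\}$ satisfy $\lim_m\langle g_j,q_m\rangle=0$ for each $j$. Then there is a convex $C^\infty$ function $\Phi:H\to[0,\infty)$ with bounded gradient such that $\nabla\Phi(q_m)\in\Gamma(q_m)$ for all $m$, and $\Phi(x)=0$ whenever $x$ is orthogonal to all $g_j$.*

*Proof* The $g_j$ are bounded and weakly null. Hence each point has a neighborhood on which $\ell_j\le-b/2$ for all large $j$. In particular the maximum is attained, and there is $\gamma_m>0$ such that every function which is not active at $q_m$ is smaller there than $\max_i\ell_i(q_m)-\gamma_m$.

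For $j\ge1$ the set $I_j=\{m:\ell_j(q_m)>-b/2\}$ is finite. Choose $\delta_j\in(0,b/2]$ with $\delta_j\le2^{-j-1}\gamma_m$ for all $m\in I_j$. Let $\varphi_j$ be the convolution of $t_+=\max\{t,0\}$ with an even mollifier supported in $[-\delta_j,\delta_j]$. Then $\varphi_j$ is smooth and convex, $0\le\varphi_j'\le1$, and $\varphi_j(t)\ge t_+$, with equality for $|t|\ge\delta_j$. Define

$$\Phi_0=0,\qquad\Phi_j=\Phi_{j-1}+\varphi_j(\ell_j-\Phi_{j-1}).$$

The function $(a,t)\mapsto a+\varphi_j(t-a)$ is convex and nondecreasing in each variable. Thus $\Phi_j$ is convex, $\Phi_j\ge\max_{i\le j}\ell_i$, and $\nabla\Phi_j$ is a convex combination of $\nabla\Phi_{j-1}$ and $g_j$. Near each point the sequence $\{\Phi_j\}$ is eventually constant. Its limit $\Phi$ is therefore convex and $C^\infty$, has bounded gradient, and vanishes wherever $\ell_j\le-b/2$ for all $j\ge1$.

Fix $m$, evaluate everything at $q_m$, and let $\Delta_j$ be the sum of the $\delta_i$ with $1\le i\le j$ and $m\in I_i$. We claim that

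$$\nabla\Phi_j\in\operatorname{conv}\{g_i:i\le j,\ \ell_i\ge\Phi_j-2\Delta_j\}.$$

The induction step is immediate if $|\ell_j-\Phi_{j-1}|\ge\delta_j$. Otherwise $m\in I_j$ and $\Phi_j\le\Phi_{j-1}+\delta_j\le\ell_j+2\delta_j$, which gives it again. Since $2\Delta_j\le\gamma_m$, only active functions contribute to $\nabla\Phi(q_m)$. □

## 3 Main results

Both counterexamples have $C=H$. Then $d_n=\tau_nAy_n$, and the methods (2)–(5), with $f(x)=\rho x$ and $\rho\in[0,1)$, all take the form

$$y_n=x_n-\tau_nAx_n,\qquad x_{n+1}=(1-a_n)x_n-h_nAy_n. \tag{7}$$

The rule (3) selects the largest grid value $\tau$ whose *trial point* $q=x_n-\tau Ax_n$ satisfies

$$\|Ax_n-Aq\|\le\mu\|Ax_n\|. \tag{8}$$

Each of the following conditions is used in one subsection.

**Condition 3.1** $a_n=0$ and, for a fixed $\theta\in(0,2)$, the ratio $h_n/(\theta\tau_n)$ is given by one of the expressions $1$, $\ \langle Ax_n,Ay_n\rangle/\|Ay_n\|^2$, $\ \|Ax_n\|^2/\|Ay_n\|^2$.

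**Condition 3.2** $\{a_n\}\subset[0,1)$ is a given sequence with $a_n\to0$ and $\sum a_n=\infty$. The number $h_n$ is a given function of $(n,\tau_n,Ax_n,Ay_n)$, and there are constants $c_2\ge c_1>0$ such that $c_1\tau_n\le h_n\le c_2\tau_n$ whenever $Ax_n\ne0$ and $y_n$ satisfies (8).

**Condition 3.3** $A:H\to H$ is monotone and hemicontinuous, $VI(C,A)\neq\emptyset$, and $f:H\to H$ is a $\rho$-contraction, $\rho\in[0,1)$.

Condition 3.1 covers the four classical methods. Condition 3.2 covers each of them followed by either step in (5), with $a_n=\alpha_n$ or $a_n=(1-\rho)\alpha_n$. Indeed, (8) keeps $\eta_n$ between two positive constants.

### 3.1 Failure of the classical methods

**Theorem 3.1** *Let $\dim H=\infty$, $\lambda>0$ and $l,\mu\in(0,1)$, and assume Condition 3.1. There are a starting point $x_0$ and an operator $A=S+\nabla\Phi$, where $S$ is bounded, linear and monotone and $\Phi$ is convex and $C^\infty$ with bounded gradient, with the following property. The solution set is $VI(H,A)=\{0\}$, while the weak cluster points of the sequence (7)–(8) form a circle of positive radius centered at $0$.*

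*Proof* It suffices to treat $H=\mathbb C\oplus L^2([0,1];\mathbb C)$, regarded as a real space. Every infinite dimensional Hilbert space contains a copy of it, and we let $A$ be the identity on the orthogonal complement. Define the skew operator

$$S(\zeta,\xi)=(i\zeta,\ i\omega\xi(\omega)),\qquad\omega\in[0,1],$$

and let $x_0=(1,1)$. We first run (7) for $S$ with prescribed steps. We then construct $\Phi$ so that the Armijo rule selects exactly these steps. The constants $c>0$ and those in $O(\cdot)$ depend only on $\theta$ and $l$.

**Claim 1.** For suitable steps, the weak cluster points form a circle.

Let $\varepsilon<\min\{\lambda,\mu\}$ be a small grid value. Let $\{\tau_n\}$ consist of consecutive blocks $k=0,1,\dots$, where block $k$ repeats the value $\varepsilon l^k$ exactly $\lceil2/(\theta\varepsilon l^k)\rceil$ times. Since $S$ is skew,

$$\langle Sx_n,Sy_n\rangle=\|Sx_n\|^2,\qquad\|Sy_n\|^2=\|Sx_n\|^2+\tau_n^2\|S^2x_n\|^2.$$

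Hence $\theta\tau_n/(1+\tau_n^2)\le h_n\le\theta\tau_n$. The sum of the $h_n$ over each block is thus at least $1$, while $\sum\tau_n^2=O(\varepsilon)$.

We have $x_n=(\xi_n(1),\xi_n)$, where $\xi_n$ is the polynomial $\prod_{j<n}(1-ih_j\omega-h_j\tau_j\omega^2)$. With $\beta=1-\theta/2\in(0,1)$,

$$\log(1-ih_j\omega-h_j\tau_j\omega^2)=-ih_j\omega-\beta h_j\tau_j\omega^2+O(\tau_j^3). \tag{9}$$

Put $s_n=\sum_{j<n}h_j$ and $r_n=\beta\sum_{j<n}h_j\tau_j$. By (9), $\xi_n=e^{-is_n\omega}\psi_n$, where $\psi_n=1+O(\varepsilon)$ converges uniformly to a function $\psi$. Since $s_n\to\infty$, the Riemann–Lebesgue lemma gives $\xi_n\rightharpoonup0$. Since also $h_n\to0$, the cluster points of $\xi_n(1)$ fill the circle of radius $|\psi(1)|>0$.

**Claim 2.** Fix $n$ and put

$$\sigma=\tau_n/l,\qquad m=(1+\beta)\sigma,\qquad u_n=(0,e^{-im\omega}\xi_n),\qquad G(j,t)=\langle u_n,x_j-tSx_j\rangle.$$

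If $\varepsilon$ is small enough, independently of $n$, then

$$G(j,t)\le G(n,\sigma)-c\sigma^2\qquad\text{for all }j\ge0,\ t\in[0,\tau_j]. \tag{10}$$

Write $s=s_j-s_n$ and $r=r_j-r_n$, and suppose first that $|s|<1$. Then $j$ cannot lie two or more blocks before $n$, so all steps with indices between $j$ and $n$ are at most $\sigma$. For $0\le t\le\sigma$, (9) gives

$$e^{im\omega}(1-it\omega)\frac{\xi_j}{\xi_n}=\exp\Big\{i\omega(m-s-t)+\omega^2\Big(\frac{t^2}2-r\Big)+O\big(\sigma^2(\sigma+|s|)\big)\Big\}.$$

The real part equals $1+\omega^2\big[t^2/2-r-(m-s-t)^2/2\big]+O((\sigma+|s|)^3)$. Multiplying by $|\xi_n|^2$ and integrating, we obtain

$$G(n,\sigma)-G(j,t)=E\int_0^1\omega^2|\xi_n|^2d\omega+O\big((\sigma+|s|)^3\big), \tag{11}$$

where

$$E=\sigma m+r+\frac{s^2}2-ms-t(m-s).$$

The integral in (11) is at least $1/4$.

*Case 1: $j<n$.* Here $s<0$, $r\ge\beta\sigma s$ and $t\le\sigma$, so $E\ge s^2/2$. Moreover $|s|\ge h_{n-1}\ge\theta l\sigma/2$.

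*Case 2: $j\ge n$.* Here $s\ge0$, $t\le\tau_j\le l\sigma$ and $r\ge\beta ts$. With $d=(1+\beta)(\sigma-t)\le2\sigma$ we get

$$E\ge d\Big(\sigma-\frac d2\Big)+\frac{(s-d)^2}2\ge\frac{(1-l)(1-\beta)}2\sigma^2+\frac{(s-d)^2}2.$$

In both cases $E\ge c(\sigma+|s|)^2$. By (11), there is $s^*\in(0,1)$, depending only on $\theta$ and $l$, such that (10) holds for $|s|\le s^*$ and small $\varepsilon$. For $|s|>s^*$ we have

$$G(j,t)=\frac{\sin s}s+O(\varepsilon),\qquad G(n,\sigma)=1+O(\varepsilon).$$

As $\sup_{|s|>s^*}(\sin s)/s<1$, a further decrease of $\varepsilon$ proves (10).

**Claim 3.** The Armijo rule can be made to select the steps $\tau_n$.

In the notation of Claim 2, let $b_n=G(n,\sigma)-c\sigma^2/2$. For small $\varepsilon$ we have $b_n\ge1/2$ and $\|x_n\|\le2$. Fix $K>8(1+\lambda)^2$ and put

$$\ell_{n+1}(x)=K(\langle u_n,x\rangle-b_n),\qquad n\ge0.$$

By (10), all these functions are negative at every $x_j$ and $y_j$. On the other hand,

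$$G(n,t)=\int_0^1|\xi_n|^2(\cos m\omega+t\omega\sin m\omega)\,d\omega$$

increases with $t$. Hence $\ell_{n+1}(x_n-tSx_n)>0$ for every grid value $t>\tau_n$.

List the points $x_n-tSx_n$, with $t=0$ or $t$ a grid value in $[\tau_n,\lambda]$, in order of increasing $n$. Their second components tend weakly to zero, and $u_n\rightharpoonup0$. Let $\Phi$ be given by Lemma 2.3 for this list, and put $A=S+\nabla\Phi$.

At $x_n$ and $y_n$ we have $A=S$, so the value $\tau_n\le\mu$ passes the test. Let $q$ be the trial point of a larger grid value. Every function active at $q$ is positive there, so $\langle\nabla\Phi(q),q\rangle\ge K/2$. Since $\|q\|\le2(1+\lambda)$,

$$\|Ax_n-Aq\|\ge\frac K{4(1+\lambda)}-2\lambda>2\ge\mu\|Ax_n\|.$$

Thus $q$ is rejected, and (7)–(8) generates the sequence of Claim 1.

Finally, $\Phi(0)=0=\min\Phi$, so $A0=0$. If $Ax=0$, then $0=\langle\nabla\Phi(x),x\rangle\ge\Phi(x)$. So $x$ minimizes $\Phi$, whence $Sx=0$ and $x=0$. □

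**Remark 3.1** The same sequence results if each search starts from the previous step-size. If linear growth is not required, the construction also defeats the one-sided test $\langle Aq,Ax_n\rangle\ge\mu\|Ax_n\|^2$ of hyperplane projection methods such as [20]. Take the locally finite sum $\Phi=\sum_{n\ge1}K_n\varphi(\ell_n)$, where $\varphi$ is smooth, convex and vanishes exactly on $(-\infty,0]$. The points $y_n$ pass this test. At a larger trial step, convexity gives $\langle Aq,Ax_n\rangle\le4-\Phi(q)/\lambda$, which is negative when the $K_n$ are large.

### 3.2 Failure of the Mann-type and viscosity methods

The factor $1-a_n$ would damp the weakly null component used above, so a different mechanism is needed. We trap the iterates at a kink, where the step-sizes are negligible and only this factor acts. On leaving the trap they take one full step, which throws them into the next trap.

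**Theorem 3.2** *Let $\dim H=\infty$, $\lambda>0$ and $l,\mu\in(0,1)$, and assume Condition 3.2. There are $x_0\in H$, $p\ne0$, $\kappa>0$ and a convex $C^\infty$ function $\Phi$ with bounded gradient such that, for*

$$Ax=\kappa(x-p)+\nabla\Phi(x),$$

*we have $VI(H,A)=\{p\}$, while the sequence (7)–(8) satisfies $\langle x_n,p\rangle\le0.3\|p\|^2$ for all $n$. In particular, no subsequence converges weakly to the solution.*

*Proof* We may assume $c_2\ge1$. Take orthonormal vectors $e$ and $u_k,v_k,w_k$ $(k\ge1)$, and denote the corresponding coordinates by $\pi$ and $\xi_k,\zeta_k,\chi_k$. Put

$$r=\frac{48}{c_1\lambda},\qquad M=\frac1\lambda+2r,\qquad G=\frac{4M}\mu,\qquad P=c_2\lambda G.$$

Choose $\kappa>0$ with $\kappa\lambda\le\min\{\mu/2,(1-\mu)/2,1/(10c_2)\}$, and let $p=(G/\kappa)e$. Then $P\le\|p\|/10$. Choose $N$ with $a_n\le1/20$ for $n\ge N$. Then choose $X\ge c_2\lambda r$ with $X\prod_{n<N}(1-a_n)\ge2$, and let $x_0=Xu_1$.

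Let $U_k$ be the set of points $x=\pi e+\xi u_k+\chi w_k+o$ such that

$$0.9\le\xi\le X+1,\qquad|\chi|\le0.01,\qquad\|o\|\le\xi/5,\qquad|\pi|\le3P, \tag{12}$$

where $o\in\operatorname{span}\{u_i,v_i,w_i:i<k\}$ has all $\xi_i\ge0$ and all $\zeta_i\le0$. Such a point is an *entry point* if moreover

$$48\le\xi\le X,\qquad\chi=0,\qquad\|o\|\le\xi/6,\qquad|\pi|\le2P.$$

Thus $x_0$ is an entry point of $U_1$. Let $G'$ be a bound for $\kappa\|x-p\|$ on $\bigcup_kU_k$, and fix $K>3/\lambda$ with

$$\sqrt2K-M>\frac{1+\mu}2(\sqrt2K+G'). \tag{13}$$

The affine functions for Lemma 2.3, which we call *pieces*, are $0$ and, for $k\ge1$,

$$B_k^\pm=K\big(\xi_k\pm(\chi_k-\varepsilon_k)-1\big),\quad T_k=\frac1{2\lambda}\Big(\xi_k-\zeta_k-\frac12\Big),\quad R_k=r\Big(\frac{\zeta_k}8-\xi_{k+1}-\frac1{32}\Big).$$

The numbers $\varepsilon_k\in(0,0.01)$ will be chosen successively. The gradients of the pieces form a weakly null sequence, and $\|\nabla T_k\|+\|\nabla R_k\|\le M$.

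We first run the method with $Ax=\kappa(x-p)+g(x)$, where $g(x)\in\Gamma(x)$ is an arbitrary selection. In the iterations that start in $U_k$, the operator will be evaluated only at points whose coordinates of index greater than $k$ vanish. The pieces of index greater than $k$ are negative at such points, so later choices of $\varepsilon_i$ do not affect these iterations.

**Claim 1.** On $U_k$ only $B_k^+$, $B_k^-$ and $T_k$ can be active, and $T_k$ is not active if $\xi\ge1.1$.

On $U_k$ we have $T_k>0$ and $R_i<0$ for all $i$. For $i<k$, the bound $\|o\|\le\xi/5$ gives $T_i<T_k$ and $B_i^\pm<K(\xi-1)\le\max\{B_k^+,B_k^-\}$. Finally, $K(\xi-1)>T_k$ for $\xi\ge1.1$, because $K>3/\lambda$.

**Claim 2.** Let $x_n\in U_k$, and let $B\in\{B_k^+,B_k^-\}$ be the only piece active at $x_n$. Suppose that $B$ is not active together with another piece at any trial point. Then

$$K\tau_n\le|\chi_k(x_n)|+\varepsilon_k,\qquad x_{n+1}=(1-a_n)x_n-h_n(1-\kappa\tau_n)Ax_n. \tag{14}$$

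We call such an iteration *slow*.

We have $\|\nabla B\|=\sqrt2K$. The gradient of any other piece is orthogonal to $\nabla B$ or has norm at most $M$. If $B$ is not active at a trial point $q$, then $\|\nabla B-g(q)\|\ge\sqrt2K-M$, and (13) gives

$$\|Ax_n-Aq\|\ge\sqrt2K-M-\kappa\lambda\|Ax_n\|>\mu\|Ax_n\|.$$

So $q$ is rejected. If $B$ is the only active piece at $q$, as happens for all small $\tau$, then $Aq=(1-\kappa\tau)Ax_n$ and $q$ is accepted. This proves the formula for $x_{n+1}$. For $B=B_k^\pm$, the inequality $B_k^\pm(y_n)\ge B_k^\mp(y_n)$ reads

$$\pm\big((1-\kappa\tau_n)\chi_k(x_n)-\varepsilon_k\big)\ge K\tau_n,$$

which proves the bound on $\tau_n$.

**Claim 3.** Let $x_n$ be an entry point of $U_k$, with $n=0$ or $n\ge N$. One can choose $\varepsilon_k$ so that finitely many slow iterations in $U_k$ lead to a point $x_{n'}\in U_k$ at which $T_k$ is the only active piece, and

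$$n'\ge N,\qquad\xi_k(x_{n'})<1.1,\qquad|\pi(x_{n'})|\le P.$$

Any iterate or trial point that can arise from $x_n$ through slow iterations is determined by a finite list of signs and grid values. These points form a countable set which does not depend on $\varepsilon_k$. At each of them, $B_k^+$ or $B_k^-$ equals $0$ or another piece of index at most $k$ for only finitely many $\varepsilon_k$. We exclude these countably many values, so that no such ties occur.

By (14), a slow iteration with index $j$ satisfies

$$\|x_{j+1}-(1-a_j)x_j\|\le M'(|\chi_k(x_j)|+\varepsilon_k),\qquad M'=c_2(\sqrt2K+G')/K.$$

So $|\chi_k|+\varepsilon_k$ grows by a factor of at most $1+M'$ per iteration. With $\theta_i=\prod_{j=n}^{n+i-1}(1-a_j)$, after $i$ slow iterations we have

$$\|x_{n+i}-\theta_ix_n\|\le(1+M')^i\varepsilon_k. \tag{15}$$

Let $I$ be the first index with $\theta_I\xi_k(x_n)<0.96$. It exists since $\sum a_j=\infty$, and it does not depend on $\varepsilon_k$. We have $n+I-1\ge N$, by the choice of $X$ if $n=0$. Hence $\theta_I\xi_k(x_n)\ge0.95\cdot0.96>0.9$, and the points $\theta_ix_n$, $i\le I$, satisfy (12) strictly.

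A slow iteration multiplies the component $o$ by

$$\varrho_j=1-a_j-\kappa h_j(1-\kappa\tau_j). \tag{16}$$

For small $\varepsilon_k$ this factor is positive when $n\le j<n+I$, so the sign conditions on $o$ persist. By (15), for small $\varepsilon_k$ the iterates remain in $U_k$ as long as the iterations are slow and $i\le I$.

If $i=I$ is reached, then $\xi_k<0.97$ and both $B_k^\pm$ are negative. Hence there is a first $i\le I$ for which $T_k$ is the active piece at $x_{n+i}$. Put $n'=n+i$. Claim 1 gives $\xi_k(x_{n'})<1.1$. For small $\varepsilon_k$, (15) then gives $\theta_i\xi_k(x_n)\le1.2$. Consequently $n'\ge N$ and $\theta_i\le1/40$, and (15) yields $|\pi(x_{n'})|\le P$.

**Claim 4.** We have $\tau_{n'}=\lambda$, and $x_{n'+1}$ is an entry point of $U_{k+1}$.

Write $x=x_{n'}$. The first trial point is

$$y=(1-\kappa\lambda)x+\kappa\lambda p-\tfrac12(u_k-v_k).$$

It has $0<\xi_k(y)<0.6$ and $\zeta_k(y)=1/2$, and its component of index less than $k$ has norm at most $0.22$ and keeps its signs. Thus $R_k(y)=r/32>0$, while all other nonzero pieces are negative at $y$. Since $\|Ax\|\ge G-\kappa P\ge G/2$,

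$$\|Ax-Ay\|\le\kappa\lambda\|Ax\|+M\le\mu\|Ax\|.$$

So $y$ is accepted. With $h=h_{n'}\in[c_1\lambda,c_2\lambda]$ and $\varrho_{n'}\in(0,1)$ as in (16),

$$x_{n'+1}=\varrho_{n'}x+h(1-\kappa\lambda)Ge+\frac{\kappa h}2(u_k-v_k)+hr\Big(u_{k+1}-\frac{v_k}8\Big).$$

Here $\xi_{k+1}=hr\in[48,X]$ and $|\pi|\le2P$. The component of index at most $k$ has the required signs, and its norm is at most $2+hr/8\le hr/6$. This proves the claim.

**Claim 5.** The same run is produced by a smooth operator.

Claims 3 and 4 define all $\varepsilon_k$ and an infinite run in $\bigcup_kU_k$. Its iterates and trial points do not depend on the selection $g$. Each coordinate of a fixed index is eventually only multiplied by the factors $\varrho_j\in(0,1-a_j]$, so it tends to zero. At trial points it is multiplied in addition by $1-\kappa\tau\in(0,1)$.

Lemma 2.3 therefore applies to the sequence of all iterates and trial points. It gives $\Phi$ with $\nabla\Phi\in\Gamma$ at all these points. By induction, $A=\kappa(\cdot-p)+\nabla\Phi$ produces the same run.

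The point $p$ is orthogonal to the gradients of all pieces, so it minimizes $\Phi$ and $Ap=0$. It is the only solution by strong monotonicity. Finally, $\pi(x_n)\le3P\le0.3\|p\|$ for all $n$. □

### 3.3 A viscosity algorithm for hemicontinuous operators

In Theorem 3.2 the anchoring term keeps acting while the step-sizes are negligible. We prevent this by tying $\alpha_n$ to the accepted steps. We also relax (3), so that the steps cannot collapse at a point.

**Algorithm 3.1**

---

**Initialization:** Choose $\lambda>0$, $l,\mu\in(0,1)$ and a nonincreasing function $\vartheta:[\lambda,\infty)\to(0,1]$ with $\vartheta(t)\to0$ as $t\to\infty$. Take any $x_0\in H$ and set $\tau_0=t_0=\lambda$.

**Iterative Steps:**

**Step 1.** Compute $y_n=P_C(x_n-\tau_nAx_n)$.

**Step 2.** Test whether

$$\tau_n^2\|Ax_n-Ay_n\|^2\le\mu^2\|x_n-y_n\|^2+\vartheta(t_n)\frac{\tau_n}{t_n}. \tag{17}$$

If so, call $n$ *accepted* and set

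$$h_n=\tau_n,\qquad z_n=y_n-\tau_n(Ay_n-Ax_n),\qquad\tau_{n+1}=\min\{\lambda,\tau_n/l\}.$$

Otherwise set $h_n=0$, $z_n=x_n$ and $\tau_{n+1}=l\tau_n$.

**Step 3.** Set $t_{n+1}=t_n+h_n$, $\alpha_n=h_n/t_{n+1}$ and

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)z_n.$$

Increase $n$ by one and return to Step 1.

---

Every iteration, accepted or not, uses one projection and at most two values of $A$. Once some index has been accepted, we define

$$W_n=\sum_{k<n}t_kh_k,\qquad\bar y_n=\frac1{W_n}\sum_{k<n}t_kh_ky_k\in C.$$

Since $2W_n=t_n^2-\lambda^2-\sum_{k<n}h_k^2$ and $h_k\le\lambda$,

$$t_n(t_n-\lambda)\le2W_n\le t_n^2. \tag{18}$$

Put $D_n=\|x_n-y_n\|$ if $n$ is accepted, and $D_n=0$ otherwise.

**Lemma 3.1** *For all $n$ and all $s\in C$,*

$$\|z_n-s\|^2\le\|x_n-s\|^2-2h_n\langle Ay_n,y_n-s\rangle-(1-\mu^2)D_n^2+\vartheta(t_n)\frac{h_n}{t_n}, \tag{19}$$

*and*

$$\begin{aligned}t_{n+1}\|x_{n+1}-s\|^2&+2t_nh_n\langle Ay_n,y_n-s\rangle+(1-\mu^2)t_nD_n^2\\&\le t_n\|x_n-s\|^2+h_n\big(\|f(x_n)-s\|^2+1\big).\end{aligned} \tag{20}$$

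*Proof* Both statements are trivial if $n$ is not accepted. Otherwise $x_n-z_n=(x_n-\tau_nAx_n-y_n)+\tau_nAy_n$, and (6) gives $\langle x_n-z_n,y_n-s\rangle\ge h_n\langle Ay_n,y_n-s\rangle$. Insert this and (17) into the identity

$$\|z_n-s\|^2=\|x_n-s\|^2-2\langle x_n-z_n,y_n-s\rangle-\|x_n-y_n\|^2+\|z_n-y_n\|^2$$

to get (19). By convexity, $t_{n+1}\|x_{n+1}-s\|^2\le h_n\|f(x_n)-s\|^2+t_n\|z_n-s\|^2$, and (20) follows. □

Under Condition 3.3, let $p$ be the unique fixed point of the contraction $P_{VI(C,A)}\circ f$. For $f=0$ it is the solution of minimal norm. For $R>0$ we use the restricted gap

$$\operatorname{Gap}_R(y)=\sup\{\langle As,y-s\rangle:s\in C,\ \|s-p\|\le R\}.$$

**Theorem 3.3** *Assume Condition 3.3. Then $t_n\to\infty$, and the sequences $\{x_n\}$ and $\{\bar y_n\}$ of Algorithm 3.1 converge strongly to $p$. Moreover, $\operatorname{Gap}_R(\bar y_n)=O(1/t_n)$ for every $R>0$.*

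*Proof* Put $e_n=\|x_n-p\|^2$. By monotonicity, $\langle Ay_n,y_n-p\rangle\ge0$. The letter $M$ denotes constants independent of $n$.

**Claim 1.** The sequences $\{x_n\}$ and $\{z_n\}$ are bounded, and so are the $y_n$ with $n$ accepted.

We have $\|f(x_n)-p\|^2\le\rho e_n+\|f(p)-p\|^2/(1-\rho)$. Thus (20) with $s=p$ gives

$$e_{n+1}\le(1-(1-\rho)\alpha_n)e_n+\alpha_nM,$$

so $\{e_n\}$ is bounded. The rest follows from (19), as $h_n\le t_n$. Summing (20) with $s=p$, we also obtain

$$\sum_{k<n}t_k\big(h_k\langle Ay_k,y_k-p\rangle+D_k^2\big)\le Mt_n. \tag{21}$$

**Claim 2.** $t_n\to\infty$.

Suppose that $t_n\to t_\infty<\infty$. Then $\sum h_n<\infty$, and $\tau_{n+1}\le l\tau_n+h_n/l$ implies $\tau_n\to0$.

We first show that $\{x_n\}$ converges strongly. This is clear if only finitely many indices are accepted, so assume there are infinitely many. By Lemma 2.2, $A$ is bounded on a closed ball with center $p$ and some radius $r>0$. If $Ay_k\ne0$, monotonicity at the points $y_k$ and $p+rAy_k/\|Ay_k\|$ gives

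$$r\|Ay_k\|\le\langle Ay_k,y_k-p\rangle+M(\|y_k-p\|+r).$$

By (21) and Claim 1, $\sum h_k\|Ay_k\|<\infty$ and $D_k\to0$. For accepted $n$ and $m>n$, sum (20) from $n$ to $m-1$ with the fixed point $s=y_n\in C$. This gives

$$\lambda\|x_m-y_n\|^2\le t_\infty D_n^2+M\sum_{k\ge n}h_k(1+\|Ay_k\|).$$

The right-hand side tends to zero as $n\to\infty$. Hence $\{x_n\}$ is a Cauchy sequence.

Let $\bar x$ be its limit. By Lemma 2.2, $\{Ax_n\}$ is bounded, so $y_n\to P_C\bar x$. By the same lemma $\{Ay_n\}$ is bounded. The left-hand side of (17) is therefore $O(\tau_n^2)$, while the right-hand side is at least $\tau_n\vartheta(t_\infty)/t_\infty$. So all large $n$ are accepted and $\{\tau_n\}$ is eventually nondecreasing. This contradicts $\tau_n\to0$.

**Claim 3.** The gap estimate holds, and $\limsup_n\langle f(p)-p,\bar y_n-p\rangle\le0$.

Let $s\in C$ with $\|s-p\|\le R$. Sum (20) and use $\langle Ay_k,y_k-s\rangle\ge\langle As,y_k-s\rangle$. We get $2W_n\langle As,\bar y_n-s\rangle\le M_Rt_n$, with $M_R$ independent of $s$ and $n$. By (18),

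$$\operatorname{Gap}_R(\bar y_n)\le\frac{M_R}{t_n-\lambda}.$$

As $R$ is arbitrary, Lemma 2.1 shows that every weak cluster point $q$ of the bounded sequence $\{\bar y_n\}$ solves (1). For such $q$ we have $\langle f(p)-p,q-p\rangle\le0$ by the definition of $p$.

**Claim 4.** $x_n\to p$ and $\bar y_n\to p$.

For accepted $k$, (17) gives $\|x_{k+1}-y_k\|\le M\alpha_k+D_k+\sqrt{\lambda/t_k}$. We have $\alpha_k\to0$ and $W_n\to\infty$. By (18) and (21), also $W_n^{-1}\sum_{k<n}t_kh_kD_k^2\to0$. Hence

$$\frac1{W_n}\sum_{k<n}t_kh_k\|x_{k+1}-y_k\|\to0. \tag{22}$$

Next, (6) and convexity give

$$e_{k+1}\le\alpha_k\rho e_k+(1-\alpha_k)\|z_k-p\|^2+2\alpha_k\langle f(p)-p,x_{k+1}-p\rangle.$$

Multiply by $t_kt_{k+1}$, use (19), and add $h_kt_{k+1}e_{k+1}$ to both sides. The result is

$$t_{k+1}^2e_{k+1}\le t_k^2e_k+t_kh_k\Big[\Big(1+\frac\lambda{t_k}\Big)e_{k+1}+\rho e_k+\vartheta(t_k)+2\langle f(p)-p,x_{k+1}-p\rangle\Big].$$

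Sum over $k<n$ and divide by $t_n^2$. By (18), $W_n/t_n^2\to1/2$. By (22) and Claim 3, the weighted mean of the inner products has nonpositive upper limit. Therefore

$$\limsup_ne_n\le\frac{1+\rho}2\limsup_ne_n,$$

and $e_n\to0$. Together with (22), this gives $\bar y_n\to p$. □

**Theorem 3.4** *Assume Condition 3.3, and let $A$ be $\nu$-Hölder continuous on some neighborhood of $p$, where $\nu\in[0,1]$. Then, for every $R>0$, Algorithm 3.1 satisfies*

$$\operatorname{Gap}_R(\bar y_n)=O\Big(n^{-(1+\nu)/2}\,\vartheta\big(\lambda(n+1)\big)^{-(1-\nu)/2}\Big), \tag{23}$$

*with a constant depending on $R$, the problem and the initialization. For $\nu=1$ the bound is $O(1/n)$. For $\nu=0$ the Hölder assumption always holds.*

*Proof* The last assertion is Lemma 2.2. Let $L$ be a Hölder constant on the closed ball with center $p$ and radius $r$. By Theorem 3.3, $\|x_n-p\|\le r/2$ for $n\ge n_0$. Since $p=P_C(p-\tau_nAp)$, we then have $\|y_n-p\|\le r/2+\tau_nLr^\nu$. So $y_n$ lies in the ball whenever $\tau_n\le r^{1-\nu}/(2L)$.

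Put $\delta_n=\vartheta(t_n)/t_n\le1/\lambda$ and $q=(1-\nu)/(1+\nu)$. The right-hand side of (17) is at least $(\mu\|x_n-y_n\|)^{2\nu}(\tau_n\delta_n)^{1-\nu}$. Hence there is $c>0$ such that every $n\ge n_0$ with $\tau_n\le c\delta_n^q$ is accepted. Thus $\tau_{n+1}\ge\min\{\tau_n,lc\delta_n^q\}$ for $n\ge n_0$. As $\{\delta_n\}$ is nonincreasing, induction gives $c'>0$ with

$$\tau_n\ge c'\delta_n^q\qquad\text{for all }n.$$

Let $N_n$ be the number of accepted indices below $n$. Then $N_n\le t_n/(c'\delta_n^q)$. Also $\tau_n\le\lambda l^{\,n-2N_n}$, so

$$(n-2N_n)\log\frac1l\le\log\frac\lambda{\tau_n}\le\frac\lambda{\tau_n}\le\frac{t_n}{c'\delta_n^q}.$$

It follows that $n\le Mt_n^{1+q}\vartheta(t_n)^{-q}$ for a constant $M$. Now use $t_n\le\lambda(n+1)$, $1+q=2/(1+\nu)$ and Theorem 3.3. □

**Remark 3.2** The power of $n$ in (23) is that of Nemirovski's prox-method [13] for globally Hölder continuous operators. For $\nu=1$ it cannot be improved uniformly over the class by deterministic first-order methods [16]. Algorithm 3.1 uses neither $\nu$, nor $L$, nor the neighborhood. For $\nu<1$ it loses the factor involving $\vartheta$, which can be made to grow as slowly as desired.

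## 4 Illustrations

The following examples are analytical; we report no numerical experiments.

**Example 1** Let $A$ be the operator of Theorem 3.2, and apply any of the four classical methods without the step (5). Keeping the strong monotonicity term in the usual estimate, for example in the proof of [9, Lemma 3.3], gives constants $c,c'>0$ with

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-c\|x_n-y_n\|^2-c\tau_n\|y_n-p\|^2\le(1-c'\tau_n)\|x_n-p\|^2.$$

Suppose that $\sum\tau_n<\infty$. Then $\{x_n\}$ converges, because $A$ is bounded on bounded sets. As $A$ is Lipschitz continuous near the limit, the $\tau_n$ are bounded away from zero, a contradiction. Hence $\sum\tau_n=\infty$ and $x_n\to p$. The failure in Theorem 3.2 is therefore caused by the Mann-type or viscosity step.

The operators of Theorems 3.1 and 3.2 are locally Lipschitz continuous. On both, Algorithm 3.1 converges strongly, with gap $O(1/n)$.

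**Example 2** Let $H=\ell^2$, let $C$ be bounded, and let

$$Ax=Sx+b+(x_j^{2j+1})_{j\ge1},$$

where $S$ is a bounded skew operator and $b\in\ell^2$. This operator is monotone, and it is unbounded on the ball of radius $2$. Each point has a neighborhood on which $|x_j|\le1/2$ for all large $j$, so $A$ is locally Lipschitz continuous. A solution exists by [5]. Results that assume uniform continuity on bounded sets do not apply, while Theorems 3.3 and 3.4 give strong convergence and gap $O(1/n)$.

## 5 Conclusions

In infinite dimensions, the uniform continuity assumed for projection-type methods with the Armijo rule cannot be replaced by continuity, or even by $C^\infty$ smoothness and linear growth. For the Mann-type and viscosity methods, adding strong monotonicity does not help. With a relaxed test and weights computed from the accepted steps, one projection per iteration gives strong convergence for every solvable problem with a hemicontinuous monotone operator on $H$. The order of the gap estimate depends only on the smoothness of the operator near the limit.

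Theorem 3.2 concerns contractions $f(x)=\rho x$ and searches restarted from $\lambda$, as in the experiments of [9]. We do not know whether prescribed weights $\alpha_n$ combined with nonincreasing step-sizes suffice for locally Lipschitz continuous operators.

## References

1. Bakushinskii, A.B., Polyak, B.T.: On the solution of variational inequalities. Soviet Math. Dokl. **15**, 1705–1710 (1974)
2. Bello Cruz, J.Y., Iusem, A.N.: A strongly convergent direct method for monotone variational inequalities in Hilbert spaces. Numer. Funct. Anal. Optim. **30**, 23–36 (2009)
3. Borwein, J.M., Vanderwerff, J.D.: Convex Functions: Constructions, Characterizations and Counterexamples. Cambridge University Press, Cambridge (2010)
4. Boţ, R.I., Nguyen, D.-K.: Tikhonov regularization of monotone operator flows not only ensures strong convergence of the trajectories but also speeds up the vanishing of the residuals. arXiv:2406.00852 (2024)
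5. Browder, F.E.: Nonlinear monotone operators and convex sets in Banach spaces. Bull. Am. Math. Soc. **71**, 780–785 (1965)
6. Bruck, R.E.: A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space. J. Math. Anal. Appl. **48**, 114–126 (1974)
7. Cai, G., Dong, Q.L., Peng, Y.: Strong convergence theorems for solving variational inequality problems with pseudo-monotone and non-Lipschitz operators. J. Optim. Theory Appl. **188**, 447–472 (2021)
8. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
9. Gibali, A., Thong, D.V., Tuan, P.A.: Two simple projection-type methods for solving variational inequalities. Anal. Math. Phys. **9** (2019). https://doi.org/10.1007/s13324-019-00330-w
10. He, B.S.: A class of projection and contraction methods for monotone variational inequalities. Appl. Math. Optim. **35**, 69–76 (1997)
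11. Khobotov, E.N.: Modification of the extra-gradient method for solving variational inequalities and certain optimization problems. USSR Comput. Math. Math. Phys. **27**, 120–127 (1987)
12. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekonomika i Mat. Metody **12**, 747–756 (1976)
13. Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. **15**, 229–251 (2004)
14. Nesterov, Yu.: Universal gradient methods for convex optimization problems. Math. Program. **152**, 381–404 (2015)
15. Ou, H., Themelis, A., Latafat, P.: An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity. arXiv:2609.15936 (2026)
16. Ouyang, Y., Xu, Y.: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. **185**, 1–35 (2021)
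17. Rockafellar, R.T.: Local boundedness of nonlinear, monotone operators. Michigan Math. J. **16**, 397–407 (1969)
18. Shehu, Y., Iyiola, O.S.: Strong convergence result for monotone variational inequalities. Numer. Algorithms **76**, 259–282 (2017)
19. Shen, L., Kılınç-Karzan, F.: Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities. arXiv:2604.07662 (2026)
20. Solodov, M.V., Svaiter, B.F.: A new projection method for variational inequality problems. SIAM J. Control Optim. **37**, 765–776 (1999)
21. Stonyakin, F., Gasnikov, A., Dvurechensky, P., Titov, A., Alkousa, M.: Generalized mirror prox algorithm for monotone variational inequalities: universality and inexact oracle. J. Optim. Theory Appl. **194**, 988–1013 (2022)
22. Sun, D.F.: A class of iterative methods for solving nonlinear projection equations. J. Optim. Theory Appl. **91**, 123–140 (1996)
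23. Thong, D.V., Hieu, D.V.: Weak and strong convergence theorems for variational inequality problems. Numer. Algorithms **78**, 1045–1060 (2018)
24. Thong, D.V., Shehu, Y., Iyiola, O.S.: Weak and strong convergence theorems for solving pseudo-monotone variational inequalities with non-Lipschitz mappings. Numer. Algorithms **84**, 795–823 (2020)
25. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)
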